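# When Are Support-Function Bounds Sharp for Almost Every Distribution? An Order Condition and a Nikodym Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2026) shows that, for irreducible models with support and moment restrictions and a convex class of data distributions, no finite-sample test separates the identified set from its moment closure. This paper asks whether the two sets also give the same bounds for almost every distribution. They need not. I construct an irreducible model with two binary observables and two polynomial moments in which the sharp bounds on a scalar parameter are finite for almost every distribution, while the support-function bounds are infinite for every distribution.

The exact limit is an order condition. Suppose the model is Borel, Li's minimal regularity conditions hold, and the data distributions form an open convex set in a separable Banach space. Suppose the $q$ moments that contain no latent variable are smooth, are nonredundant, and involve $p$ parameters. Then irreducibility guarantees almost-everywhere sharpness if and only if $q=0$ or $p\le q$. When $1\le q<p$, sharpness is restored if the support-function criterion is Hölder with exponent above $q/(q+1)$, or with any positive exponent when $q=1$. It can fail under the modulus of continuity $\exp\{-\log^a(e/t)\}$ for every $0<a<k/(k+1)$, where $k=\min\{q,p-q\}$.

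## Introduction

The support-function approach turns a model with latent variables into moment inequalities on observables. Ekeland, Galichon and Henry (2010) and Beresteanu, Molchanov and Molinari (2011) prove that it is sharp under compactness and integrability conditions. Li (2026) observes that counterfactual targets such as profits often violate these conditions. The inequalities then describe a larger set, the *moment closure* of the identified set. Li's main theorem states that, if the model is *irreducible*, a test that controls size has no power against the extra parameter values.

A stronger conclusion looks plausible. Li's Lemma 1 shows that the two sets can disagree about a parameter value only when a support-function inequality binds exactly. Irreducibility supplies nearby distributions at which the inequalities are slack. One might therefore expect the two sets to give the same bounds outside a null set of distributions. This is also the statement needed for Bayesian inference on identified sets, as in Kline and Tamer (2016), where a posterior for the data distribution is mapped into a posterior for the bounds.

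This paper makes two contributions. The first is a counterexample. It is irreducible, it has two polynomial moments, and its support restriction confines the latent vector to a fixed closed convex set. Its support-function bounds are always infinite, and its sharp bounds are almost always finite. On an arbitrarily large share of distributions, the model confines the target to an arbitrarily short interval while the support-function approach excludes nothing.

The second contribution is to determine when this can happen, under the regularity conditions of Section 1. The answer depends on the *observable moments*, meaning those that contain no latent variable. Li's main text defines irreducibility without them and treats them in an appendix. They make no difference to finite-sample indistinguishability, but they decide the present question. Irreducibility guarantees almost-everywhere sharpness exactly when there are no observable moments, or when they are at least as numerous as the parameters entering them. In the remaining cases I give upper and lower bounds on the continuity needed to restore sharpness. These two bounds do not meet.

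The closest earlier work is Li (2026). Schennach (2014) also targets the moment closure, and Chesher, Rosen and Zhang (2026) use it in nonlinear panel models. Botosaru, Loh and Muris (2024, 2026) define the identified set through a closure in total variation. To my knowledge, the size of the set of distributions at which the moment closure changes the bounds has not been studied. For smooth constraints, generic regularity follows from Sard's theorem (Spingarn and Rockafellar, 1979); see Cho and Russell (2018) and Kaido, Molinari and Stoye (2019) on constraint qualifications in partial identification. That argument is insufficient here, because a supremum over unbounded latent variables can be rough even when the moments are polynomials.

The geometry goes back to Nikodym (1927), who found a planar set of positive area each of whose points can be reached by a line through the complement. The quantitative version below combines a Perron-tree step, in the digit form of Sawyer (1987) and Keich (1999), with a trimming step that keeps the cost of repeating it under control. Chang, Csörnyei, Héra and Keleti (2018) and Altaf (2026) study related constructions. The planar positive result uses the $L^2$ method of Córdoba (1977).

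**Notation.** $\mathbb E_F$ denotes expectation under $F$, and $|E|$ is the Lebesgue measure of $E$. For $a\in(0,1)$, let
$$\omega_a(t)\equiv\exp\{-(\log(e/t))^a\},\qquad 0<t\le1,$$
with $\omega_a(0)=0$ and $\omega_a(t)=\omega_a(1)$ for $t>1$. This function is nondecreasing. It is also subadditive, because $\omega_a(t)/t$ is nonincreasing.

**Overview.** Section 1 sets out the framework and an example. Section 2 states the results, and Section 3 discusses them. Proofs are in the Appendix.

## 1. Theoretical Framework

### 1.1 Structural model

A latent variable $U$ and an observed variable $Z$ take values in Polish spaces and satisfy
$$\mathbb P[(U,Z)\in\Gamma(\theta)]=1,\qquad \mathbb E[r_1(Z;\beta)]=0,\qquad \mathbb E[r_2(U,Z;\theta)]=0. \tag{1}$$
The parameter is $\theta=(\beta,\eta)\in\Theta=B\times\mathcal N$, where $B\subseteq\mathbb R^p$ is open and $\mathcal N$ is Polish. It may include counterfactual parameters, as in Li's augmented model. The vector $r_1\in\mathbb R^q$ collects the observable moments, and $q=0$ is allowed. The vector $r_2$ collects the remaining moments, which are finite in number and at least one. Write $r=(r_1,r_2)$, and let $\mathcal F$ be the class of candidate distributions for $Z$.

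The *identified set* $\Theta_I(F)$ contains $\theta$ if some law $H$ of $(U,Z)$ with $Z$-marginal $F$ satisfies (1). The *moment closure* $\overline\Theta_I(F)$ contains $\theta$ if laws with this marginal that are carried by $\Gamma(\theta)$ can make $\|\mathbb E_Hr\|$ arbitrarily small.

**Assumption 1.** The set $\{(u,z,\theta):(u,z)\in\Gamma(\theta)\}$ and the function $r$ are Borel. Every section $\Gamma(z;\theta)\equiv\{u:(u,z)\in\Gamma(\theta)\}$ is nonempty. For all $\theta\in\Theta$ and $F\in\mathcal F$, the function $z\mapsto\inf_{u\in\Gamma(z;\theta)}\|r(u,z;\theta)\|$ is $F$-integrable.

This is Li's Assumption 1 together with measurability in $\theta$. Define
$$m(F,\beta)\equiv\mathbb E_Fr_1(Z;\beta),\qquad \gamma(\lambda,z;\theta)\equiv\sup_{u\in\Gamma(z;\theta)}\lambda^\top r_2(u,z;\theta),$$
and the *support-function criterion*
$$\psi(F,\theta)\equiv\min\Big\{1,\ \inf_{\|\lambda\|=1}\mathbb E_F\gamma(\lambda,Z;\theta)\Big\}.$$
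Under Assumption 1, Li's Theorem 2, Remark 2 and Lemma 1(i) give
$$\theta\in\overline\Theta_I(F)\iff m(F,\beta)=0\ \text{ and }\ \psi(F,\theta)\ge0, \tag{2}$$
$$m(F,\beta)=0\ \text{ and }\ \psi(F,\theta)>0\implies\theta\in\Theta_I(F). \tag{3}$$

**Definition 1.** The model is *reducible at $\theta$* if some unit vector $\lambda$ satisfies $\mathbb E_F\gamma(\lambda,Z;\theta)=0$ for every $F\in\mathcal F$ with $\theta\in\Theta_I(F)$. It is *irreducible* if it is reducible at no $\theta$.

This is equivalent to Li's Definition 5. Li's reduced model contains the stated equality as a moment condition. Conversely, the equality forces $\lambda^\top r_2=\gamma(\lambda,Z;\theta)$ almost surely under every solution of (1), so this support restriction can be added without changing the identified set.

### 1.2 Almost-everywhere sharpness

**Assumption 2.** $\mathcal F$ is an open convex subset of an affine space $F_0+\mathbb B$. Here $\mathbb B$ is a separable Banach space of signed measures of total mass zero, whose norm dominates a multiple of total variation.

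Two examples are the strictly positive distributions on a finite set, and the strictly positive continuous densities on a cube. Call a set *negligible* if it is null for every Gaussian measure on $F_0+\mathbb B$ with full support. In finite dimensions this means Lebesgue null. "Almost every $F$" means every $F$ outside a negligible set.

**Assumption 3.** One has $m(F_0+v,\beta)=m_0(\beta)+A(\beta)v$, where $A(\beta):\mathbb B\to\mathbb R^q$ is bounded, linear and onto. The maps $m_0$ and $A$ are infinitely differentiable on $B$.

Surjectivity says that no observable moment is redundant. The assumption places no restriction on $\Gamma$ or $r_2$.

**Definition 2.** The support-function approach is *almost everywhere sharp* if $\overline\Theta_I(F)\subseteq\operatorname{cl}\Theta_I(F)$ for almost every $F\in\mathcal F$.

At any such $F$, the two sets give the same upper and lower bounds on every continuous function of $\theta$.

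### 1.3 Example

**Example 1.** Fix $k\ge1$. Let $Z=(X,Y)\in\{0,1\}\times\{0,1\}^k$, and let $\mathcal F$ consist of all distributions with full support. Write $(x,y)=(\mathbb E_FX,\mathbb E_FY)\in(0,1)^{k+1}$. The parameter is $\theta=(\beta,\tau)$, where $\beta=(b_0,b_1)\in(0,1)^k\times(0,1)^k$ and the target is $\tau\in\mathbb R$. Put
$$\ell_\beta(x)\equiv(1-x)b_0+xb_1,\qquad \phi(\theta)\equiv(1,\theta,\|\theta\|^2).$$
The model is
$$U\in\Gamma,\qquad \mathbb E[Y-\ell_\beta(X)]=0,\qquad \mathbb E[X-U^\top\phi(\theta)]=0.$$
Thus $q=k$ and $p=2k$.

The support set is built from a continuous function $c:\Theta\to[0,1)$. With $u_*$ denoting the last coordinate of $u$, let
$$\Gamma\equiv\{u\in\mathbb R^{2k+3}:\ u_*\ge1,\ \ u^\top\phi(\theta')\ge c(\theta')+1/u_*\ \text{ for all }\theta'\in\Theta\}.$$
This set is closed and convex, and it depends on neither $z$ nor $\theta$. If $t>c(\theta)$, the coefficient vector of the quadratic $\theta'\mapsto t+M\|\theta'-\theta\|^2$ lies in $\Gamma$ for all large $M$. Hence $u^\top\phi(\theta)$ ranges over exactly $(c(\theta),\infty)$. It follows that $\psi(F,\theta)=x-c(\theta)$ and
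$$\begin{aligned}\theta\in\Theta_I(F)&\iff y=\ell_\beta(x)\ \text{ and }\ x>c(\theta),\\ \theta\in\overline\Theta_I(F)&\iff y=\ell_\beta(x)\ \text{ and }\ x\ge c(\theta).\end{aligned}\tag{4}$$

Assumptions 1–3 hold. The model is irreducible: for each $\theta$, a distribution with $x\in(c(\theta),1)$ and $y=\ell_\beta(x)$ has $\theta\in\Theta_I(F)$ and $\psi(F,\theta)>0$. Let $\Xi(F)$ and $\overline\Xi(F)$ denote the projections of $\Theta_I(F)$ and $\overline\Theta_I(F)$ on $\tau$. ∎

## 2. Identification Analysis

### 2.1 Failure of sharpness at almost every distribution

By (4), each parameter value is compatible with an open segment of mean vectors, and the moment closure adds one endpoint. The endpoints can fill the whole cube even when the segments occupy almost none of it.

**Theorem 1.** *Fix $k\ge1$, $0<a<k/(k+1)$ and $0<\epsilon<1/2$. The function $c$ can be chosen so that the irreducible model of Example 1 has the following properties.*

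*(i) For every $F\in\mathcal F$, the set $\Xi(F)$ contains $0$, and $\overline\Xi(F)$ is unbounded above and below.*

*(ii) For almost every $F\in\mathcal F$, the set $\Xi(F)$ is bounded.*

*(iii) Unless $(x,y)$ lies in a set of volume at most $(2k+4)\epsilon$, one has $\Xi(F)\subseteq(-\epsilon,\epsilon)$ and $\overline\Xi(F)=\mathbb R$.*

*(iv) On each bounded subset of $\Theta$ there is a constant $C$ such that $|\psi(F,\theta)-\psi(F,\theta')|\le C\omega_a(\|\theta-\theta'\|)$ for all $F$.*

For $k=1$, this is the model with two binary observables and two moments described in the abstract.

*Remark 1.* Closedness of the random sets does not help. Add the moment $\mathbb E[(2X-1)U_*]=0$. It can be met with the quadratics of Example 1, using leading coefficient $M(1-x)$ when $X=1$ and $Mx$ when $X=0$. Any direction that puts weight on it has $\mathbb E_F\gamma=\infty$. Hence (4) and $\psi$ are unchanged.

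The sets $\{r(u,z;\theta):u\in\Gamma\}$ are now closed. Indeed, bounds on $u^\top\phi(\theta)$ and $u_*$ imply a bound on $u$, because the quadratic $u^\top\phi(\cdot)$ is nonnegative near $\theta$. Integrable boundedness is then the only hypothesis of Li's sharpness theorem (Li, 2026, Theorem 1) that fails.

*Remark 2.* The gap affects inference. Under any prior on $\mathcal F$ with a density, and after any sample, the posterior probability is one that the sharp bounds are finite and the support-function bounds are infinite.

The sharp bounds can also be learned. Under the uniform prior, the posterior mean of $\arctan\sup\Xi(F)$ is strongly consistent for almost every $F$, by martingale convergence. This agrees with Li's Theorem 3, which concerns tests that control size at every distribution.

### 2.2 The order condition

**Theorem 2.** *Fix integers $p,q\ge0$. The following are equivalent.*

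*(a) The support-function approach is almost everywhere sharp in every irreducible model with these values of $p$ and $q$ that satisfies Assumptions 1–3.*

*(b) Either $q=0$ or $p\le q$.*

*When (b) fails, set $k=\min\{q,p-q\}$. For every $0<a<k/(k+1)$ there is a counterexample with finitely many observable outcomes and properties (i), (ii) and (iv) of Theorem 1.*

The positive part requires no closedness or boundedness of the random sets, and no continuity of $\Gamma$ or $r_2$ in $\theta$. The parameter $\eta$ may be infinite-dimensional. The negative part shows that one observable moment with two parameters is enough to destroy the conclusion.

### 2.3 Continuity as a substitute for the order condition

**Assumption 4.** There is an $\alpha\in(0,1]$ with the following property. Whenever $(\beta,\eta)\in\overline\Theta_I(F)$, some constant $C$ satisfies
$$\psi(F',\beta',\eta)\ge\psi(F',\beta,\eta)-C\|\beta'-\beta\|^\alpha$$
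for all $(F',\beta')$ near $(F,\beta)$.

For example, this holds with $\alpha=1$ if $\Gamma$ does not depend on $\beta$ and $r_2$ is Lipschitz in $\beta$, uniformly in $(u,z)$. The latent variables may still be unbounded.

**Theorem 3.** *Suppose the model is irreducible, $q\ge1$, and Assumptions 1–4 hold. If $q=1$ or $\alpha>q/(q+1)$, then the support-function approach is almost everywhere sharp.*

Theorem 1 limits how far this can be weakened. With one observable moment, Hölder continuity cannot be replaced by the modulus $\omega_a$ for any $a<1/2$. No $\omega_a$ with $a<1$ suffices for all values of $q$, whereas the limiting case $a=1$ is Lipschitz continuity and always suffices.

## 3. Discussion

Li asks whether unbounded support-function bounds reflect the method or a lack of identifying power in the model. For tests with exact size control, irreducibility makes the distinction immaterial. At the population level, Theorem 1 shows that the method can be responsible at almost every distribution. Under Assumptions 1–3, Theorem 2 gives a way to exclude this in an irreducible model: count the observable moments and the parameters entering them.

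I have not found the exact modulus of continuity at which sharpness is lost when $1\le q<p$. For $q=1$, the range between Hölder continuity and $\omega_{1/2}$ remains open. For $q\ge2$, I also do not know whether Hölder exponents at or below $q/(q+1)$ suffice.

## Appendix A. Preliminaries

**Lemma A.1.** *Suppose Assumptions 1 and 2 hold.*

*(i) For each $\theta$, the function $\psi(\cdot,\theta)$ is concave and continuous on $\mathcal F$.*

*(ii) If the model is irreducible, then for each $\theta$ some $G\in\mathcal F$ has $m(G,\beta)=0$ and $\psi(G,\theta)>0$.*

*(iii) For each open $O\subseteq\Theta$, the set*
$$\mathcal G_O\equiv\{F\in\mathcal F:\ \overline\Theta_I(F)\cap O\ne\emptyset,\ \ \Theta_I(F)\cap O=\emptyset\}$$
*is universally measurable.*

*Proof.* (i) Concavity follows from the definition. Let $\rho(z)=\inf_{u\in\Gamma(z;\theta)}\|r_2(u,z;\theta)\|$, so that $\psi(F,\theta)\ge-\mathbb E_F\rho$. On the open set $\mathcal F$, the map $F\mapsto\mathbb E_F\rho$ is a finite pointwise limit of the continuous affine maps $F\mapsto\mathbb E_F\min\{\rho,n\}$. It is therefore continuous, by the Banach–Steinhaus theorem. A finite concave function that is locally bounded below is continuous.

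(ii) This is essentially Li's Theorem 5; here is a short proof. Suppose there is no such $G$. The set $\mathcal F_\theta=\{F:\theta\in\Theta_I(F)\}$ is convex, and $\psi(\cdot,\theta)=0$ on it. By Fatou's lemma, $\mathbb E_F\gamma(\lambda,Z;\theta)$ is lower semicontinuous in $\lambda$. So for $F\in\mathcal F_\theta$, its zero set $\Lambda(F)$ on the unit sphere is compact and nonempty.

These expectations are nonnegative, so $\bigcap_{i\le n}\Lambda(F_i)=\Lambda(n^{-1}\sum_iF_i)\neq\emptyset$ for any $F_1,\dots,F_n\in\mathcal F_\theta$. By compactness, one $\lambda$ lies in every $\Lambda(F)$. If $\mathcal F_\theta$ is empty, any $\lambda$ will do. In both cases the model is reducible at $\theta$.

(iii) The pairs $(H,\theta)$ with $H(\Gamma(\theta))=1$ and $\mathbb E_H\|r\|<\infty$ form a Borel set, on which $\mathbb E_Hr$ is Borel. The graph of $\Theta_I$ is a continuous image of a Borel set, and the graph of $\overline\Theta_I$ is a countable intersection of such images. Both remain analytic when pulled back by the continuous inclusion of $\mathcal F$ in the probability measures. Hence $\mathcal G_O$ is a difference of analytic sets. ∎

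Let $\Pi$ be a Gaussian measure with full support. Its Cameron–Martin space is dense in $\mathbb B$, and translation by an element of that space preserves $\Pi$-null sets (Bogachev, 1998). Fix a countable subset $D$ of that space which is dense in $\mathbb B$.

**Lemma A.2.** *Let $V$ be spanned by finitely many elements of $D$. If a universally measurable set $S$ meets every translate $F+V$ in a Lebesgue null set, then $\Pi(S)=0$.*

*Proof.* Fubini's theorem gives $\int_V\Pi(S-v)\,dv=0$. So $\Pi(S-v)=0$ for some $v\in V$, and hence $\Pi(S)=0$. ∎

## Appendix B. Proof for Theorem 1

Lines are identified with affine functions. The proof rests on the following lemma, which is proved at the end of this appendix.

**Lemma B.1.** *Let $0<\delta<1$, let $N_0,N_1,\dots\ge4$ be integers, and put $w_l=\delta\,16^{-(N_0+\dots+N_l)}$. There are lines $g_{x,y}$, indexed by $(x,y)\in[0,1]^2$, with two properties.*

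*(i) $g_{x,y}(x)=y$, and $|g_{x,y}-y|\le\delta$ on $[0,1]$.*

*(ii) For every $l\ge0$ and $\xi\in[0,1]$, the $w_l$-neighborhood of*
$$\{g_{x,y}(\xi):\ (x,y)\in[0,1]^2,\ \ 16\cdot2^{-l}\le\xi-x\le32\cdot2^{-l}\}$$
*has length at most $800/N_l$.*

*Proof of Theorem 1.* **Step 1: segments with a small union.** Fix $\delta\in(0,1/2)$. Since $a<k/(k+1)$, there is a $\kappa$ with $1/k<\kappa<1/a-1$. Apply Lemma B.1 with $N_l=\lceil M(l+1)^\kappa\rceil$, where $M\ge4$ is so large that $\sum_l(800/N_l)^k<\delta$.

We have $\log(1/w_l)=O((l+1)^{1+\kappa})$ and $a(1+\kappa)<1$. So some constant $C_\delta$ satisfies
$$C_\delta\,\omega_a(w_l)\ge32\cdot2^{-l}\quad\text{for all }l\ge0. \tag{5}$$

For $x\in(0,1)$ and $y\in(\delta,1-\delta)^k$, define $\beta(x,y)\in(0,1)^{2k}$ by $\ell_{\beta(x,y)}=(g_{x,y_1},\dots,g_{x,y_k})$. Taking the infimum over these $(x,y)$, set
$$c_\delta(\beta)\equiv\inf_{x,y}\big\{x+C_\delta\,\omega_a(\|\beta-\beta(x,y)\|_\infty)\big\}.$$
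This function is nonnegative and has modulus of continuity $C_\delta\omega_a$. Moreover,
$$\ell_{\beta(x,y)}(x)=y\qquad\text{and}\qquad c_\delta(\beta(x,y))\le x. \tag{6}$$

Let $E_\delta$ be the open set of points $(\xi,\ell_\beta(\xi))$ with $c_\delta(\beta)<\xi<1$. I claim that $|E_\delta|\le\delta$. For any such point, some $(x,y)$ has
$$\xi-x>C_\delta\,\omega_a(\|\beta-\beta(x,y)\|_\infty).$$
Choose $l$ with $16\cdot2^{-l}\le\xi-x\le32\cdot2^{-l}$. By (5), $\|\beta-\beta(x,y)\|_\infty<w_l$. Thus all $k$ coordinates of $\ell_\beta(\xi)$ lie in the neighborhood of Lemma B.1(ii). The section of $E_\delta$ at $\xi$ therefore has volume at most $\sum_l(800/N_l)^k$, which proves the claim.

**Step 2: the function $c$.** For $j\in\mathbb Z$, let $\delta_j=\epsilon2^{-|j|}$. Define
$$c(\beta,\tau)\equiv\min\Big\{\frac{|\tau|}{\epsilon},\ \ 1-\epsilon e^{-|\tau|},\ \ \inf_{j\in\mathbb Z}\big[c_{\delta_j}(\beta)+\operatorname{dist}(\tau,[j,j+1])\big]\Big\}.$$
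Then $0\le c<1$. For $\tau$ in a bounded set, only finitely many $j$ affect the minimum. Since $\psi=x-c$, this proves (iv).

Taking $b_0=b_1=y$ in (4) shows that $0\in\Xi(F)$. By (4) and (6), $[j,j+1]\subseteq\overline\Xi(F)$ whenever $y\in(\delta_j,1-\delta_j)^k$. For every $F$ this holds for all large $|j|$, which proves (i). It holds for all $j$ if $y\in(\epsilon,1-\epsilon)^k$.

If $\tau\in\Xi(F)$, then (4) implies at least one of the following:

- $|\tau|<\epsilon$;
- $\epsilon e^{-|\tau|}>1-x$;
- $(x,y)\in E_{\delta_j}$ for some $j$ with $|\tau-j|<2$.

Since $\sum_j|E_{\delta_j}|\le3\epsilon$, almost every $(x,y)$ lies in only finitely many of these sets. For such $(x,y)$, each of the three cases bounds $|\tau|$. The map $F\mapsto(x,y)$ is affine and onto the open cube, so preimages of null sets are null. This proves (ii).

For (iii), discard $\bigcup_jE_{\delta_j}$, the set $\{x>1-\epsilon\}$, and the set $\{y\notin(\epsilon,1-\epsilon)^k\}$. Their volumes sum to at most $(2k+4)\epsilon$. ∎

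*Proof of Lemma B.1.* A *strip* $S$ is the region between two parallel lines $S^-\le S^+$, and its *width* is $S^+-S^-$. A *chain over* a compact interval $I$ is a list of strips $S_1,\dots,S_n$ whose overlaps
$$o_i\equiv S_i^+-S_{i+1}^-,\qquad i=0,\dots,n,$$
are nonnegative on $I$, with the conventions $S_0^+\equiv0$ and $S_{n+1}^-\equiv1$.

A chain covers $I\times[0,1]$, because $(x,y)$ lies in the first strip with $S_i^+(x)\ge y$. Its total width equals $1+\sum_io_i(x)$ for every $x$. Its *variation* $V$ is the sum of the absolute slopes of the $o_i$.

Put $w_{-1}=\delta$, and start with the single strip $0\le y\le1$. At stage $l\ge0$, each closed dyadic interval $I\subseteq[0,1]$ of length $2^{-l}$ receives the chain of its parent. The induction hypothesis is that this chain has $V|I|\le1$ and at most $1/w_{l-1}$ strips. Steps 1 and 2 modify it.

**Step 1: trimming.** Consider all chains over $I$ obtained by deleting strips and shrinking the others to parallel substrips. These operations do not increase $V$. Among such chains with the fewest strips, take one of least total width; it exists by compactness.

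No strip in this chain has width zero, since such a strip could be deleted. Each $o_i$ must then vanish somewhere on $I$, since otherwise an adjacent strip could be shrunk. Hence the total width is at most $1+V|I|\le2$.

Now cut the strips into parallel pieces of width at most $w_{l-1}/32$. This leaves $V$ unchanged and produces at most $65/w_{l-1}$ strips.

**Step 2: compression.** Write $N=N_l$, and for an abscissa $\xi$ put $t=(\xi-\max I)/(6|I|)$. Replace each strip $S$ of width $h$ by $2^N$ strips of width $2^{1-N}h$, with lower edges
$$S^-+h\varphi_e(t),\qquad \varphi_e(t)\equiv\sum_{i=1}^Ne_i2^{-i}\Big(1-\frac{it}{N}\Big),\qquad e\in\{0,1\}^N,$$
listed in lexicographic order.

*The result is a chain.* On $I$ we have $-1/6\le t\le0$, so the coefficients $1-it/N$ are nondecreasing in $i$ and lie in $[1,2]$. Moving to the next $e$ changes some digit $j$ from $0$ to $1$ and all later digits from $1$ to $0$. This raises $\varphi_e$ by at most $2^{-N}(1-jt/N)\le2^{1-N}$. The first new lower edge is $S^-$, and the last new upper edge is at least $S^+$ on $I$.

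*The induction continues.* The move at digit $j$ occurs $2^{j-1}$ times, and it changes $\varphi_e'$ by
$$\frac1N\Big|j2^{-j}-\sum_{i=j+1}^Ni2^{-i}\Big|=\frac1N\big|2^{1-j}-(N+2)2^{-N}\big|$$
in absolute value. These changes sum to at most $2+2/N$. The first $\varphi_e'$ is zero, and the last has absolute value at most $2/N$. So replacing $S$ adds at most $3h/(6|I|)$ to the variation.

The widths $h$ sum to at most $2$, so now $V|I|\le2$. Each half $I'$ of $I$ thus has $V|I'|\le1$. The number $n$ of strips satisfies
$$nw_l\le65\cdot2^N\cdot16^{-N}\le1/N. \tag{7}$$

*Sections at distance comparable to $|I|$ are small.* Let $2\le t\le8$ and $j=\lfloor N/t\rfloor\le N/2$. For $i>j$ we have $0<it/N-1\le(i-j)t/N$. With the first $j$ digits fixed, $\varphi_e(t)$ therefore lies in an interval of length $2^{1-j}t/N$. At this abscissa, the strips replacing $S$ cover length at most
$$h2^j\big(2^{1-j}t/N+2^{1-N}\big)\le h\big(16/N+2^{1-N/2}\big)\le20h/N.$$
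The whole chain covers length at most $40/N$. By (7), the $2w_l$-neighborhood of its section has length at most $44/N$.

**Step 3: passage to the limit.** Fix $(x,y)$ and nested dyadic intervals $I_l\ni x$. Let $\mathcal L_l$ be the compact set of lines contained in a strip of the stage-$l$ chain over $I_l$. Let $\mathcal L_{-1}$ be the horizontal lines of the initial strip. For $j\ge-1$, let $d_j$ be the uniform distance between lines on $\{\xi:|\xi-x|\le32\cdot2^{-j}\}$.

Let $l>j$. On this range, the variable $t$ of stage $l$ satisfies $|t|\le6\cdot2^{l-j}$. Also $|\varphi_e(t)|\le1+|t|/2$ and $w_{l-1}\le4^{-(l-1-j)}w_j$. Hence each line of $\mathcal L_l$ has $d_j$-distance at most
$$4\cdot2^{l-j}\cdot w_{l-1}/32\le2^{-(l-j)-1}w_j$$
from $\mathcal L_{l-1}$. Summing over stages, it is within $w_j/2$ of $\mathcal L_j$.

Every $\mathcal L_l$ contains a line through $(x,y)$. These lines form a bounded sequence, by the case $j=-1$. Let $g_{x,y}$ be a limit point. It is within $d_j$-distance $w_j/2$ of $\mathcal L_j$ for every $j$, and the case $j=-1$ gives (i).

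For (ii), fix $\xi$ and $l$. The relevant values of $x$ meet at most $18$ dyadic intervals of length $2^{-l}$. For each of these intervals, $\xi$ corresponds to some $t\in[2,8]$. The neighborhood in (ii) therefore has length at most $18\cdot44/N_l\le800/N_l$. ∎

## Appendix C. Proof for Theorems 2 and 3

### C.1 A common reduction

Sharpness fails at $F$ exactly when $F\in\mathcal G_O$ for some $O$ in a countable base of $\Theta$. Fix $O$, and fix $\Pi$ and $D$ as in Appendix A. By Lemma A.1(iii) and inner regularity, it suffices to show that $\Pi(K)=0$ for every compact $K\subseteq\mathcal G_O$. Extend $m$ to $F_0+\mathbb B$ by the formula in Assumption 3.

For a linearly independent tuple $d=(d_0,\dots,d_q)$ from $D$, put
$$V_d=\operatorname{span}(d_1,\dots,d_q),\qquad W_d=\operatorname{span}(d_0,\dots,d_q).$$
Let $B_d$ be the open set of $\beta$ at which $A(\beta)$ is invertible on $V_d$. For $\beta\in B_d$ and $F_1\in F_0+\mathbb B$, define
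$$v_d(\beta)=d_0-(A(\beta)|_{V_d})^{-1}A(\beta)d_0,\qquad f_{d,F_1}(\beta)=F_1-(A(\beta)|_{V_d})^{-1}m(F_1,\beta).$$
Both maps are smooth in $\beta$. In $F_1+V_d$, the only zero of $m(\cdot,\beta)$ is $f_{d,F_1}(\beta)$. In $F_1+W_d$, the zeros form the line $f_{d,F_1}(\beta)+\mathbb Rv_d(\beta)$.

Take $F\in K$ and $\theta=(\beta,\eta)\in\overline\Theta_I(F)\cap O$. By (2) and (3), $\psi(F,\theta)=0$. Let $G$ be given by Lemma A.1(ii), so that $A(\beta)(G-F)=0$. Choose $d_1,\dots,d_q\in D$ whose images under $A(\beta)$ form a basis of $\mathbb R^q$. Then choose $d_0\in D$ close to $G-F$.

The vector $v=v_d(\beta)$ is then close to $G-F$, so $F+v\in\mathcal F$ and $\psi(F+v,\theta)>0$. In particular $v\ne0$, so the tuple $d$ is linearly independent. By continuity, for some $c_0>0$ the closed ball of radius $c_0$ about $F+v$ lies in $\mathcal F$, and $\psi(\cdot,\theta)\ge c_0$ on it. Concavity gives
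$$\psi(F+sv+e,\theta)\ge c_0s\qquad\text{for }0<s\le1,\ \ \|e\|\le c_0s. \tag{8}$$
There are only countably many tuples $d$.

### C.2 Proof for Theorem 2

**(b) implies (a).** In the reduction above, $m(F+sv,\beta)=0$. By (3) and (8), $\theta\in\Theta_I(F+sv)$ for $0<s\le1$, so these distributions lie outside $K$. Thus $K$ is covered by the projections $K_d$ of the sets
$$S_d=\{(F,\beta)\in K\times B_d:\ m(F,\beta)=0,\ \ F+sv_d(\beta)\notin K\text{ for all }0<s\le1\}.$$
The last condition fails on a $\sigma$-compact set. So $S_d$ is Borel and $K_d$ is analytic. By Lemma A.2, it suffices to show that each $K_d\cap(F_1+W_d)$ is Lebesgue null.

If $q=0$, then $v_d=d_0$ for all $\beta$. Distinct points of $K_d$ on the line $F_1+W_d$ are then more than $\|d_0\|$ apart, so there are countably many.

If $p\le q$, consider the smooth map $\Phi(s,\beta)=f_{d,F_1}(\beta)+sv_d(\beta)$ and the Borel set
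$$T=\{(s,\beta)\in\mathbb R\times B_d:\ (\Phi(s,\beta),\beta)\in S_d\}.$$
For fixed $\beta$, distinct values of $s$ in $T$ are more than one apart. So $T$ is null in $\mathbb R^{p+1}$. A smooth map into a space of dimension $q+1\ge p+1$ sends null sets to null sets. Finally, $\Phi(T)=K_d\cap(F_1+W_d)$.

**(a) implies (b).** Let $1\le q<p$ and $k=\min\{q,p-q\}$. Take the model of Theorem 1. Add $q-k$ binary observables $Y_j'$, with moments $\mathbb E[Y_j'-b_j']=0$ and parameters $b_j'\in(0,1)$. There are now $q$ observable moments, involving $q+k$ parameters. Write the first coordinate of $b_0$ as the average of $p-q-k+1$ parameters in $(0,1)$, which brings the count to $p$.

These changes preserve Assumptions 1–3, irreducibility, and properties (i), (ii) and (iv) of Theorem 1. ∎

### C.3 Proof for Theorem 3

An *$\alpha$-cusp with vertex $z$* in $\mathbb R^{q+1}$ is a set
$$\{z+sv+e:\ 0<s<1/C,\ \ \|e\|<(s/C)^{1/\alpha}\},$$
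where $v$ is a unit vector and $C\ge2$ is an integer. The following lemma is proved after the theorem.

**Lemma C.1.** *Let $E\subseteq\mathbb R^{q+1}$ be measurable. Suppose each point of $E$ is the vertex of an $\alpha$-cusp disjoint from $E$. If $q=1$ or $\alpha>q/(q+1)$, then $|E|=0$.*

*Proof of Theorem 3.* Call $F$ *critical* if some $\beta$ has $m(F,\beta)=0$ and $\operatorname{rank}\partial_\beta m(F,\beta)<q$. Every $\beta$ lies in some $B_d$, provided $\dim\mathbb B>q$; otherwise Section C.1 shows that $K$ is empty.

For fixed $d$, the points that are critical with some $\beta\in B_d$ form an $F_\sigma$ set. At $F=f_{d,F_1}(\beta)$ we have $\partial_\beta m=-A(\beta)\,\partial_\beta f_{d,F_1}$. So this set meets $F_1+V_d$ in the critical values of $f_{d,F_1}$. By Sard's theorem and Lemma A.2, the critical points are $\Pi$-null. We may therefore assume that $K$ contains none.

Take $F\in K$, with $\theta$, $d$ and $v$ as in Section C.1. Let $F'=F+sv+e$, where $s>0$ and $e\in W_d$ are small. Then $m(F',\beta)=A(\beta)e$. The implicit function theorem gives $\beta'$ with $m(F',\beta')=0$ and $\|\beta'-\beta\|\le C_1\|e\|$. If also $\|e\|\le c_0s$, then (8) and Assumption 4 give
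$$\psi(F',\beta',\eta)\ge c_0s-C_2\|e\|^\alpha.$$
On a small enough $\alpha$-cusp in $F+W_d$ with vertex $F$, the right side is positive and $(\beta',\eta)\in O$. By (3), this cusp is disjoint from $K$.

Let $K_d'$ be the set of points of $K$ that have such a cusp parallel to $W_d$. It is analytic, because the triples $(F,v,C)$ whose cusp meets $K$ form a $\sigma$-compact set. Lemmas C.1 and A.2 give $\Pi(K_d')=0$. Countably many of these sets cover $K$. ∎

*Proof of Lemma C.1.* Suppose $|E|>0$, and pass to a compact subset of positive measure. The points that have a disjoint cusp with a given $C$, and with direction in a given closed cap, form a closed set. So we may assume that $E$ is compact, that $C$ is common to all its points, and that $\operatorname{diam}E<1/C$. After a rotation, we may also assume that all directions are within $\pi/4$ of the first axis.

**Case 1: $\alpha>q/(q+1)$.** For small $t>0$, take a net of unit vectors with mesh below $t^{1/\alpha-1}C^{-1/\alpha}$ and with $O(t^{-q(1/\alpha-1)})$ elements. Each $z\in E$ then has a net vector $v$ such that $z+sv\notin E$ for all $s\ge t$.

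For a given $v$, the points with this property meet each line parallel to $v$ in a set of diameter at most $t$. They therefore have measure $O(t)$. Hence $|E|=O(t^{1-q(1/\alpha-1)})$. The exponent is positive, so letting $t\to0$ gives a contradiction.

**Case 2: $q=1$.** Let $\sigma(z)\in[-1,1]$ be the smallest slope of a disjoint cusp at $z$ with constant $C$. This function is lower semicontinuous. Fix an integer $n>2/\alpha$. For small $h>0$, put $w=h^n$ and $L=\log(1/h)$. The tube
$$P_z=\{z+(s,\sigma(z)s+e):\ h^2\le s\le h,\ \ |e|\le w\}$$
lies in the cusp at $z$, so it misses $E$. Let $k_z$ be the probability density equal to $1/(2wLs)$ on $P_z$ and zero elsewhere.

Fix $z\in E$, and consider $z'=z+(u,\sigma(z)u+e)\in E$ with $u\ge0$. Write $\Delta=\sigma(z')-\sigma(z)$. The two tubes are disjoint unless $u\le h-h^2$ and $|e|\le4h$. Comparing their vertical sections gives
$$\int k_zk_{z'}\le\frac{1}{2wL^2(u+h^2)}\int_{h^2}^h\mathbf 1\{|e+\Delta s|\le2w\}\,\frac{ds}{s}.$$
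The last integral is always at most $L$. When $|e|\ge4w$, it is at most
$$\log\frac{|e|+2w}{|e|-2w}\le\frac{8w}{|e|}.$$
Its integral over $|e|\le4h$ is thus at most $8wL+16w(n-1)L\le16nwL$. Also $\int_0^{h-h^2}du/(u+h^2)=L$. Therefore
$$\int_{\{z'\in E:\ u\ge0\}}\Big(\int k_zk_{z'}\Big)dz'\le8n. \tag{9}$$

Let $Q$ and $Q'$ be the axis-parallel squares of half-sides $h$ and $3h$ centered at a density point of $E$. Put $g=\int_{E\cap Q}k_z\,dz$. Then $\int g=|E\cap Q|$, and $g$ vanishes outside $Q'\setminus E$. By (9) and symmetry in $(z,z')$, we have $\int g^2\le16n|E\cap Q|$. The Cauchy–Schwarz inequality gives
$$|E\cap Q|\le16n\,|Q'\setminus E|.$$
As $h\to0$, the left side is $(4+o(1))h^2$ and the right side is $o(h^2)$. This is a contradiction. ∎
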